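# Which XML Schema Definitions Can Be Inferred from XML Data? A Characterization for Robust Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

XML Schema Definitions (XSDs) cannot in general be learned from valid documents alone. Inference algorithms are therefore designed for particular subclasses, such as the $k$-local single occurrence XSDs. We determine how far this approach can go. Call a class of XSDs *robust* if it contains the single occurrence DTDs and is closed under introducing element names as abbreviations for pieces of markup, under the control of such a DTD. We show that a robust class can be identified in polynomial time from positive characteristic corpora of polynomial size if and only if its *rank* is bounded. The rank of an XSD is the largest number of disjoint edits of an invalid document such that every non-empty set of these edits makes it valid. Corpus size is measured against the size of the target and of its smallest fragments. One algorithm, given only a bound on the rank, learns all these classes, and the exponent of its corpus size is optimal up to an additive constant. We also show that finiteness of the rank is decidable. Finally, we classify the families of ancestor automata that give efficiently learnable single occurrence XSDs. For counter-free automata, these are exactly the families that inspect a bounded number of nearest and outermost ancestors.

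## 1. INTRODUCTION

Collections of XML documents often come without a usable schema, so one has to be reconstructed from the documents. For XSDs this requires finding out how the content of an element depends on its ancestors. Gold's theorem [11] rules out an algorithm that does so for all XSDs. Bex, Neven and Vansummeren [6] therefore posed the problem of finding subclasses that can be learned efficiently from positive data. They found one that covers most schemas in use: content depends on the last $k$ names of the path, and every content model mentions each name at most once. They left larger classes of XSDs and content models for future work.

To see that the boundary is not obvious, take a DTD in which `div`, `form` and `link` elements nest freely and may contain empty `input` elements. Consider two ways of refining it.

- **Exclusion:** no `input` has a `link` among its ancestors.
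- **Inclusion:** every `input` has a `form` among its ancestors.

Each refinement is an XSD that remembers one bit about the path, and neither is $k$-local for any $k$. Yet they lie on opposite sides of the boundary. Exclusions can be learned efficiently, for any set of names and on top of any single occurrence DTD. Inclusions, in the same generality, require exponentially many documents.

The reason can be seen in a single document. Put an `input` below $r$ nested `div` elements. This violates the inclusion, and changing *any* non-empty set of the `div` elements into `form` elements repairs it. A violated exclusion, in contrast, is witnessed by two elements, and an edit that touches neither cannot repair it. We call the largest possible $r$ the *rank* of the schema, and prove that it governs the cost of inference.

**Setting.** As in the completeness theorem of [6], a learner must return the target whenever its input consists of valid documents and includes a sufficiently informative corpus. It is *efficient* if it runs in polynomial time and this characteristic corpus has polynomial size [8]. The polynomial may also depend on the size of the smallest fragments that the target allows, which can be exponential in the size of the schema.

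A necessary condition for learnability needs some assumption on the class, since a class with one member is trivially learnable. We assume that the class is *robust* (Definition 2). This is the analogue for XML of closure under inverse non-erasing morphisms and under intersection with simple languages. Our algorithm does not need the assumption.

**Contributions.**

- We give an algorithm *i*Rank that, for each fixed $r$, efficiently learns *all* XSDs of rank at most $r$ (Theorem 2). Neither locality nor single occurrence is required, and content models are represented by automata. On every corpus of valid documents, its output accepts the corpus and nothing outside such a target.
- We prove that a robust class is efficiently learnable if and only if its rank is bounded (Theorem 3). If its maximum rank is $r$, the optimal exponent of the corpus size lies between $r$ and $r+O(1)$. In particular, for robust classes, polynomial data implies polynomial time.
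- We show that it is decidable whether a given XSD belongs to any efficiently learnable robust class. If it does not, every robust class containing it needs corpora exponential in the number of element names (Theorem 4).
- We classify the families of ancestor automata that, combined with single occurrence content models, give efficiently learnable classes (Theorem 5). For counter-free automata, the only possible addition to locality is dependence on boundedly many outermost ancestors.

**Outline.** Sections 2 and 3 cover earlier work and definitions. Section 4 introduces the rank and proves the lower bound. Section 5 presents the algorithm and the characterization. Section 6 treats decidability, Section 7 locality, and Section 8 concludes.

## 2. RELATED WORK

**Schema inference.** Single occurrence expressions were used for DTD inference in [5] and combined with locality in [6]. Deterministic expressions with boundedly many occurrences of each name are learnable in the limit [4]. Contextual tree languages [19] and function distinguishable tree languages [9] are further learnable classes. They extend the testable [10] and reversible [2] string languages. Each of these results gives a sufficient condition, together with a learner designed for it.

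**Conditions for learnability.** Angluin [1] characterized learning in the limit by tell-tale sets, without bounds on resources. Polynomial characteristic samples are studied by de la Higuera [8]. Mousawi and Zilles [18] show that small positive characteristic sets yield small tell-tales. We know of no earlier structural characterization of polynomial time and data for positive examples of XSDs. A relative in spirit is the theory of few subpowers [13], where closure conditions on cubes of tuples account for the learnability of constraint relations.

Kuriyama [15] learns substitutable context-free languages relative to a fixed, known morphism into a finite semigroup. He obtains polynomial data for typings given by a prefix–suffix window and a group, and an exponential lower bound for a two-element semilattice. A similar contrast appears in Section 7. There the automaton is unknown, it ranges over an arbitrary family, and the condition is necessary as well as sufficient.

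**Techniques.** We use Angluin's algorithm $L^*$ [3], and the idea of Goldman and Mathias [12] that a teaching set can supply the answers to a query learner. The proof of Lemma 2 adapts the shortest-path argument for test sets of morphisms, due to Karhumäki, Plandowski and Rytter [14] and sharpened by Mayer and Hamza [17]. Their argument rests on a fixed four-dimensional identity for morphisms. Here the dimension becomes a parameter of the unknown language, and we show that bounding it is also necessary.

## 3. BACKGROUND

**Fragments and profiles.** Element names come from an infinite ordered supply. A *fragment* is a finite sequence of elements `<a>`$g$`</a>`, where the *content* $g$ is again a fragment. We ignore attributes and text. A *corpus* $C$ is a finite set of fragments. Its size $\|C\|$ is the number of fragments plus their total number of elements.

The *path* of an element lists the names from the top level down to and including that element. Its *child string* lists the names of its children. We regard the top-level elements as the children of a virtual *root*, whose path is the empty string $\lambda$. An element with path $p$ and child string $w$ has the *word* $p\#w$. The *profile* $\mathrm{prof}(f)$ is the set of words of all elements of $f$, the root included. Strings are ordered by length and then lexicographically.

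**XML Schema Definitions.** An XSD checks each child string against a regular content model, which a finite automaton selects from the path [16]. We may thus represent an XSD as a complete deterministic finite automaton (DFA) $A$ over $\Sigma\cup\{\#\}$, with $\Sigma$ a finite set of names. We write $q_0$ for its initial state and $q\cdot u$ for the state reached from $q$ on $u$.

Let $F(A,q)$ be the set of fragments over $\Sigma$ whose profile words are all accepted from $q$. The *valid* fragments are $F(A)=F(A,q_0)$. In the usual terms, $q$ is a type, its $a$-children have type $q\cdot a$, and its content model is accepted from $q\cdot\#$. XSDs with deterministic expressions translate into this form in polynomial time. We identify XSDs that have the same valid fragments.

For an XSD $D$, let $P(D)$ be the union of the profiles of its valid fragments. This language is regular (see Section 5), and
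$$f\in F(D)\iff \mathrm{prof}(f)\subseteq P(D).$$
A path *occurs* if it is $\lambda$ or the path of an element in a valid fragment. Its *content model* is $L_p=\{w\mid p\#w\in P(D)\}$.

Every invalid fragment has a *violation*: an element, possibly the root, whose path $p$ occurs and whose child string is not in $L_p$. Any highest element whose word is outside $P(D)$ is one.

**Locality and single occurrence.** For $k\ge1$, the *$k$-context* of a path consists of its last $k$ names, or of the whole path if it is shorter. An XSD is *$k$-local* if $L_p$ depends only on the $k$-context of the occurring path $p$. A DTD is a 1-local XSD. A *SORE* is a regular expression in which no name appears twice. An XSD is *single occurrence* if all its content models are defined by SOREs.

The *edges* of a string $w$ are the consecutive pairs of $\mathrm{in}\,w\,\mathrm{out}$. An *edge language* consists of all strings whose edges lie in a given finite set. These are the languages of single occurrence automata, and every SORE defines one [5].

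**Efficient inference.** The *size* of $D$ is $|D|=mn$. Here $n$ counts $\#$ and the names appearing in $P(D)$, and $m$ is the number of states of the minimal DFA for $P(D)$. The *thickness* $\theta(D)$ (cf. [20]) is the least $\theta\ge 1$ with the following property: every path that appears in a valid fragment carries, in some valid fragment, a content of fewer than $\theta$ elements.

**Definition 1.** *A corpus $C_D\subseteq F(D)$ is* characteristic *for $D$ and a learner if the learner returns $D$ on every corpus $C$ with $C_D\subseteq C\subseteq F(D)$. A class $\mathcal K$ is* efficiently learnable *if some polynomial-time learner has, for all $D\in\mathcal K$, characteristic corpora of size polynomial in $|D|$ and $\theta(D)$.*

A *tell-tale* of $D$ in $\mathcal K$ is a corpus $T\subseteq F(D)$ such that no $D'\in\mathcal K$ satisfies $T\subseteq F(D')\subsetneq F(D)$. The characteristic corpora of a learner for $\mathcal K$ are tell-tales. Otherwise the learner would have to return both $D$ and $D'$ on $C_D\cup C_{D'}$.

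**Robust classes.** If $U$ is a fragment containing one placeholder $\square$, then $U[g]$ is obtained by putting the fragment $g$ in its place. We call $U$ a *macro* if the placeholder lies inside an element, as in `<sec><title/>`$\square$`</sec>`. A *macro table* $h$ assigns macros to finitely many names. It expands fragments by
$$h(\texttt{<a>}g\texttt{</a>})=h(a)[h(g)],\qquad h(fg)=h(f)h(g).$$

**Definition 2.** *A class $\mathcal K$ of XSDs is* robust *if it contains every single occurrence DTD $B$ and, for every such $B$, every $D\in\mathcal K$ and every macro table $h$ on the names of $B$, it contains*
$$B\cap h^{-1}(D)=\{f\in F(B)\mid h(f)\in F(D)\}.$$

**Proposition 1.** *The set $B\cap h^{-1}(D)$ is always defined by an XSD. For each $k$, the $k$-local XSDs whose content models are edge languages form a robust class.*

*Proof.* Let $\pi(a)$ be the path of the parent of $\square$ in $h(a)$, and let $\mathrm{top}(a)$ be the top-level string of $h(a)$. Both are non-empty. Extend $\pi$ and $\mathrm{top}$ to morphisms.

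A word $\#w$ of $f$ contributes $\#\,\mathrm{top}(w)$ to the profile of $h(f)$. A word $pa\#w$ contributes $\pi(pa)\#\,u\,\mathrm{top}(w)\,v$, where $u$ and $v$ list the siblings before and after $\square$ in $h(a)$. It also contributes $\pi(p)y$ for the word $y$ of each other non-root element of $h(a)$. The requirement that all contributions of a word lie in $P(D)$ is a regular condition on that word. This proves the first claim.

The XSDs in the second claim are those defined by forbidding a set of pairs of a $k$-context and an edge. Each pair contributed by a word $p\#w$ is determined by the $k$-context of $p$ and one edge of $w$. So $B\cap h^{-1}(D)$ has the same form. ∎

These are the XSDs that the algorithm *i*Local of [6] constructs before it rewrites automata into expressions.

## 4. THE RANK OF AN XSD

**Definition 3.** *An $r$-cube consists of a fragment $t$ with $r$ marked elements, called* slots, *and macros $X_i,Y_i$ for each slot $i$. For $I\subseteq\{1,\dots,r\}$, the fragment $t_I$ is obtained by expanding slot $i$ with $Y_i$ if $i\in I$ and with $X_i$ otherwise. The cube is* critical *for $D$ if $t_\emptyset$ is invalid and every other $t_I$ is valid. The* rank *of $D$ is the supremum of the dimensions $r$ of its critical cubes.*

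Any non-empty fragment can serve as a macro for an empty slot: put $\square$ into one of its empty elements. An edit may therefore replace either a layer of a document or a run of siblings.

The inclusion rule of Section 1 has infinite rank. Take $r$ nested slots around `<input/>`, with $X_i=$ `<div>`$\square$`</div>` and $Y_i=$ `<form>`$\square$`</form>`.

**Classes of bounded rank.** The *basic facts* about elements $u,v$ are the following:

- $u$ has a given name, or $u$ is empty;
- $v$ is a child, the first child, the last child, or a descendant of $u$;
- $v$ is the next sibling, or a later sibling, of $u$.

A *$k$-pattern* asserts the existence of at most $k$ elements that, together with the root, satisfy given basic facts.

**Lemma 1.** *Consider elements of $t_\emptyset$, possibly including the root, none of which belongs to an $X_i$ with $i\in I$. Every basic fact about them that holds in $t_\emptyset$ also holds in $t_I$.*

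*Proof.* Switch one slot at a time, from $U[X[g]]$ to $U[Y[g]]$. The elements lie in $U$ or in $g$. Facts within $g$ are unchanged. So are facts within $U$, because both macros are non-empty. The placeholder of a macro lies inside an element, so no element of $g$ is a child or sibling of an element of $U$. Descendant facts between $U$ and $g$ do not depend on the macro. ∎

A *string cube* of dimension $s\ge1$ consists of non-empty strings $x_1,y_1,\dots,x_s,y_s$. Put $w_I=z_1\cdots z_s$, where $z_i=y_i$ for $i\in I$ and $z_i=x_i$ otherwise. Fixed strings before, between or after the factors can be absorbed into them. The *string rank* of a language $L$ is the supremum of the dimensions of string cubes with $w_\emptyset\notin L$ and all other $w_I\in L$. It is $0$ if there are none.

**Proposition 2.**

1. *If every invalid fragment of $D$ matches a $k$-pattern that no valid fragment matches, then $D$ has rank at most $k$.*
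2. *A $k$-local XSD whose content models have string rank at most $s$ has rank at most $k+s$.*
3. *Edge languages have string rank at most $2$, and $\ell$-reversible languages have string rank at most $\ell+1$.*
4. *The XSDs of rank at most $r$ are closed under intersection. For $r\ge3$ they form a robust class.*

*Proof.* (1) In a critical cube of dimension above $k$, some $X_i$ contains no element of the match in $t_\emptyset$. By Lemma 1, the valid fragment $t_{\{i\}}$ also matches the pattern, a contradiction.

(2) Take a critical cube and a violation $v$ of $t_\emptyset$, with path $p$. Fix to $X$ the at most $k$ slots whose macros contain $v$ or one of its $k-1$ nearest ancestors. For every non-empty set $I$ of remaining slots, $v$ keeps its $k$-context in the valid fragment $t_I$, so its child string there is in $L_p$. In particular, each remaining slot changes this child string, and hence expands to a run of children of $v$. The child strings of $v$ thus form a string cube for $L_p$, so at most $s$ slots remain.

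(3) A forbidden edge of $w_\emptyset$ meets at most two factors and survives the replacement of any other factor. Next, let $L$ be $\ell$-reversible and $s\ge\ell+2$. The string $v=x_2\cdots x_{s-1}$ has length at least $\ell$. Since $x_1vy_s$ and $y_1vy_s$ are in $L$, the prefixes $x_1v$ and $y_1v$ have the same continuations in $L$ [2]. So $y_1vx_s\in L$ implies $w_\emptyset\in L$.

(4) A critical cube for an intersection is critical for whichever XSD rejects $t_\emptyset$. Single occurrence DTDs have rank at most 3 by (2) and (3). Now take a critical cube for $B\cap h^{-1}(D)$. If $t_\emptyset\notin F(B)$, it is critical for $B$. Otherwise, applying $h$ to its unmarked elements and its macros gives a critical cube for $D$. ∎

Thus the $k$-local single occurrence XSDs have rank at most $k+2$. Adding any number of exclusions preserves this bound. Section 7 gives further examples, which count ancestors modulo a constant.

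**The lower bound.**

**Theorem 1.** *Let $\mathcal K$ be robust, and let some $D\in\mathcal K$ have a critical $r$-cube, $r\ge1$, whose fragment $t$ has $b$ elements. For every $N\ge2$ there is a DTD $B_N\in\mathcal K$ with at most $bN$ names, size $O(b^2N)$ and thickness at most $b+1$, every tell-tale of which contains $N^r$ fragments.*

*Proof.* Give each unmarked element of $t$ one fresh name, and give slot $i$ the fresh names $a_{i,1},\dots,a_{i,N}$. The content model of each name of an element $v$ is the concatenation, over the children of $v$, of the disjunction of their names. Treat the root in the same way.

This defines a single occurrence DTD $B_N$ with exactly one valid fragment $f_j$ for each $j\in\{1,\dots,N\}^r$. The names of one slot behave identically, so $P(B_N)$ has a DFA with $O(b)$ states. The bounds on size and thickness follow.

Fix $j$. Let $h_j$ map $a_{i,j_i}$ to $X_i$ and the other names of slot $i$ to $Y_i$. Let it map the name of an unmarked element to `<a>`$\square$`</a>`, where $a$ is its original name. Then $h_j(f_{j'})=t_I$ for $I=\{i\mid j'_i\ne j_i\}$. Hence
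$$B_N\cap h_j^{-1}(D)=F(B_N)\setminus\{f_j\}.$$
This XSD is in $\mathcal K$, so every tell-tale of $B_N$ contains $f_j$. ∎

## 5. INFERENCE OF XSDs OF BOUNDED RANK

A learner with only positive data must establish that its hypothesis is not too large. We first show that, for targets of bounded rank, polynomially many valid fragments suffice to establish this.

**Standard fragments.** Fix a DFA $A$ with $m$ states and $n$ symbols. Call a state $q$ *live* if $F(A,q)\ne\emptyset$. We use two kinds of graphs on the states of $A$.

- The graph $G_q$ keeps the transitions labeled by names $a$ for which $q\cdot a$ is live. A walk in $G_q$ is *accepting* if it leads from $q\cdot\#$ to an accepting state.
- The graph $G$ keeps the transition from $q$ on $a$ if $a$ appears on an accepting walk of $G_q$.

For each live $q$, choose a smallest fragment $\mathrm{fill}(q)\in F(A,q)$, called a *filler*, such that each of its top-level $a$-elements has content $\mathrm{fill}(q\cdot a)$. Minimality rules out a repeated state along a path or a child string, so depths and child strings in fillers are shorter than $m$.

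The size of $\mathrm{fill}(q)$ is the least weight of an accepting walk in $G_q$, where the name $a$ weighs one plus the size of $\mathrm{fill}(q\cdot a)$. Starting from infinite weights, $m$ rounds of shortest-path computations therefore find the live states and the fillers. We store only the top-level string of each filler.

For each transition $(q,a)$ of $G$, take the least accepting walk of $G_q$ that contains $a$. Its length is below $2m$. Turn it into a macro $K(q,a)$ by giving its first $a$ the content $\square$, and every other name $b$ the content $\mathrm{fill}(q\cdot b)$.

Suppose $p$ is a walk in $G$ from $q_0$ to $q$, and $w$ is an accepting walk in $G_q$. Define $\mathrm{doc}(p\#w)$ by nesting the macros of the transitions of $p$ and inserting the elements named by $w$, each name $b$ with content $\mathrm{fill}(q\cdot b)$. This fragment is valid for $A$, and its profile contains $p\#w$. Conversely, every word of a valid fragment is such a pair of walks. So these pairs form exactly $P(A)$, which is therefore regular.

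**Test words.** In any of these graphs, call a walk *straight* if it is empty or is the least non-empty walk between its endpoints. A walk *can be written with $j$ turns* if it has the form $c_0e_1c_1\cdots e_jc_j$, with straight walks $c_i$ and single transitions $e_i$. Let $T_r(A)$ consist of the words $p\#w\in P(A)$ for which $p$ and $w$ can be written with at most $r$ turns in total.

Such a word is determined by its turns, their division between $p$ and $w$, the last states of the two walks, and the choice of which straight pieces are empty. For fixed $r$, the set $T_r(A)$ thus has $O(m^2(mn)^r)$ words of length $O(m)$, and it can be listed in polynomial time.

**Lemma 2.** *Let $D$ have rank at most $r$. If $\mathrm{doc}(x)\in F(D)$ for all $x\in T_r(A)$, then $F(A)\subseteq F(D)$.*

*Proof.* Suppose not. Then some $x\in P(A)$ lies outside $P(D)$, so $\mathrm{doc}(x)\notin F(D)$. Among all $p\#w\in P(A)$ with $\mathrm{doc}(p\#w)\notin F(D)$, choose one with least $p$ and, subject to that, least $w$.

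Repeatedly cut off the shortest non-straight prefix of $p$, as long as there is one. Each factor cut off is a straight walk followed by one transition, and what remains is straight. Do the same with $w$. If $j$ factors are cut off in total, then $p$ and $w$ can be written with $j$ turns. Since $p\#w\notin T_r(A)$, we have $j>r$.

For each factor, the straight non-empty walk with the same endpoints is strictly smaller. Replace any non-empty set of factors by these walks. The state $q_0\cdot p$ is unchanged, so the result is a word $p'\#w'\in P(A)$. It satisfies $p'\le p$ and $w'\le w$, with at least one inequality strict. By minimality, $\mathrm{doc}(p'\#w')\in F(D)$.

These fragments form a $j$-cube. A factor of $p$ gives a slot whose two macros are obtained by nesting the macros $K(\cdot,\cdot)$ along the factor and along its replacement. A factor of $w$ gives an empty slot whose alternatives are two non-empty runs of siblings. The cube is critical for $D$, contradicting $j>r$. ∎

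Note that the test depends on $A$ and $r$ only, and not on the size of $D$.

**The algorithm.** We need the following result.

**Proposition 3.** ([3]) *There is a deterministic algorithm $L^*$ that identifies any regular language from membership queries and counterexamples to conjectured DFAs. If the minimal DFA has $m$ states, it makes at most $m$ conjectures, each with at most $m$ states. Its running time is polynomial in $m$, the alphabet size and the length of the longest counterexample.*

Algorithm 1 runs $L^*$ on the finite set of words seen in the corpus. It interrupts $L^*$ as soon as a conjecture covers these words and passes the test of Lemma 2.

**Algorithm 1** *i*Rank

```
Input:  a natural number r and a corpus C
Output: an XSD A with C ⊆ F(A)

1: let S be the union of the profiles of the fragments in C
2: run L* over the names in C and #, answering membership queries by S
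3: whenever L* conjectures a DFA A do
4:    if S ⊄ L(A) then
5:       give L* the least word of S − L(A) as counterexample
6:    else
7:       scan doc(x) for all x in T_r(A), in increasing order of x,
         each in document order from the root, until a word y ∉ S is met
8:       if such a y is met then give it to L* as counterexample
9:       else return A
```

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for each fixed $r$.*

1. *On every corpus $C$, iRank runs in polynomial time and returns an XSD $A$ with $C\subseteq F(A)$.*
2. *$F(A)\subseteq F(D)$ for every XSD $D$ of rank at most $r$ with $C\subseteq F(D)$.*
3. *Every XSD $D$ of rank at most $r$ has a characteristic corpus of size $O(|D|^{r+c}\,\theta(D)^2)$.*

*Proof.* (1) All answers given to $L^*$ are correct for the finite language $S$. In line 8 this holds because $\mathrm{doc}(x)\in F(A)$, so that $y\in L(A)\setminus S$. A conjecture with $L(A)=S$ reaches line 9. The language $S$ has a DFA with $O(\|C\|^2+1)$ states, which bounds both the number and the size of the conjectures.

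It remains to bound the scans, because fillers can be exponentially large. Suppose a scan reaches an element with path $pa$ that carries a filler. The word of its parent has already been found in $S$. So some element of the corpus has path $pa$. Since $S\subseteq L(A)$, the content of that element belongs to $F(A,q_0\cdot pa)$. Hence the filler has at most $\|C\|$ elements.

Each scan therefore takes polynomial time, and all counterexamples have polynomial length. Proposition 3 gives the time bound. At line 9 we have $S\subseteq L(A)$, so $C\subseteq F(A)$.

(2) At line 9, the profile of every test fragment lies in $S\subseteq P(D)$. So all test fragments are valid for $D$, and Lemma 2 applies.

(3) Write $|D|=mn$ and $\theta=\theta(D)$. Consider the *ideal run*, in which $S$ is replaced by $P(D)$ and the alphabet is that of $D$. All answers are now correct for $P(D)$. So the run makes at most $m$ conjectures, each with at most $m$ states, and returns some $A$. Then $P(D)\subseteq L(A)$ gives $F(D)\subseteq F(A)$, and Lemma 2 gives the converse inclusion.

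Let $W\subseteq P(D)$ consist of

- the words for which a membership query or a check in line 7 succeeds,
- the counterexamples given in line 5, and
- for each name of $D$, a shortest word of $P(D)$ that contains it.

Let $C_D$ consist of the fragments $\mathrm{doc}(y)$ for $y\in W$, formed with respect to the minimal DFA of $P(D)$.

If $C_D\subseteq C\subseteq F(D)$, then $W\subseteq S\subseteq P(D)$. By induction on its steps, the run on $C$ coincides with the ideal run. Indeed, the alphabets agree. A check that succeeds in the ideal run concerns a word of $W$, and one that fails concerns a word outside $P(D)$. If $P(D)\setminus L(A)$ is non-empty, its least word lies in $W$ and is thus the least word of $S\setminus L(A)$. If it is empty, so is $S\setminus L(A)$. Hence $C_D$ is characteristic.

We now bound its size. The argument in (1) shows that every filler entered in the ideal run has fewer than $\theta$ elements. One test fragment therefore causes $O(m^2\theta)$ checks, and line 7 causes $O(m^5(mn)^r\theta)$ checks in total. Each checked word has length $O(m)$.

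The counterexamples in line 5 are shorter than $m^2$, by the product construction. So the number and lengths of the membership queries are bounded by a polynomial in $mn$ whose degree does not depend on $r$. Finally, $\mathrm{doc}(y)$ has $O(|y|m\theta)$ elements for each $y\in W$. The stated bound follows. ∎

**The characterization.**

**Theorem 3.** *For a robust class $\mathcal K$ of XSDs, the following are equivalent.*

1. *$\mathcal K$ is efficiently learnable.*
2. *The members $D$ of $\mathcal K$ have tell-tales whose number of fragments is polynomial in $|D|$ and $\theta(D)$.*
3. *The members of $\mathcal K$ have bounded rank.*

*If the maximum rank is $r$, then iRank learns $\mathcal K$ from corpora of size $O(|D|^{r+c}\theta(D)^2)$. Every learner for $\mathcal K$, whatever its running time, needs $\Omega(|D|^r)$ fragments on an infinite family of targets of bounded thickness.*

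*Proof.* Characteristic corpora are tell-tales, so (1) implies (2). Fix a critical $r$-cube of a member of $\mathcal K$, and let $N$ grow in Theorem 1. This gives targets of size $\Theta(N)$ and bounded thickness whose tell-tales have $N^r$ fragments. So $r$ is at most the degree of the polynomial in (2), which proves (3). The same family gives the lower bound. Theorem 2 shows that (3) implies (1), and gives the upper bound. ∎

The corresponding question for content models alone has the same answer.

**Corollary 1.** *Suppose a class of regular string languages contains all SORE languages and is closed under intersection with them and under inverse non-erasing morphisms. It is learnable as DFAs in polynomial time from polynomial positive characteristic samples if and only if its string rank is bounded.*

*Proof.* View a language $L$ as the DTD with top-level content model $L$ in which all elements are empty. Its size and thickness are polynomial in the size of the minimal DFA of $L$. Proposition 2(2) and Theorem 2 give sufficiency, with $L$ read off from $G_{q_0}$.

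For necessity, take a string cube of dimension $s$ witnessing the string rank of a member. The class contains the language of $\prod_{i\le s}(a_{i,1}+\dots+a_{i,N})$. As in Theorem 1, it also contains this language with any one string removed. So a characteristic sample needs $N^s$ strings. ∎

## 6. DECIDING FINITE RANK

By Theorem 3 and Proposition 2(4), an XSD belongs to some efficiently learnable robust class exactly when its rank is finite. We now show that infinite rank always comes from one edit that can be repeated, as in the inclusion rule.

Let $A$ be a DFA for $D$, with names $\Sigma$. The *behavior* of a fragment $g$ over $\Sigma$ has two parts:

- the map on states induced by the top-level string of $g$;
- the set of states from which the words of all non-root elements of $g$ are accepted.

The behavior of $g$ determines whether $g$ is valid. The behaviors of $g$ and $g'$ determine those of $gg'$ and `<a>`$g$`</a>`. So the behaviors of non-empty fragments form a finite semigroup $H$. Every fragment with a placeholder induces a map on behaviors, and the maps induced by macros form a finite semigroup $V$. All these finite sets can be computed by closing under concatenation and wrapping in an element.

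Say that $f$ *absorbs* $e$ in a semigroup if $ee=e$ and $ef=fe=ff=f$.

**Definition 4.** *A* pump *for $D$ is one of the following, where $U$ is a fragment with a placeholder and all names are in $\Sigma$.*

- *Macros $X,Y$ and a fragment $g$ such that $U[X[g]]$ is invalid, $U[Y[g]]$ is valid, and the map of $Y$ absorbs that of $X$ in $V$.*
- *Non-empty fragments $x,y$ such that $U[x]$ is invalid, $U[y]$ is valid, and the behavior of $y$ absorbs that of $x$ in $H$.*

**Theorem 4.** *An XSD has infinite rank if and only if it has a pump, and this is decidable. If it has a pump, every robust class containing it has, for each $r\ge1$, a DTD with $O(r)$ names, size $O(r^2)$ and thickness $O(r)$ whose tell-tales contain $2^r$ fragments.*

*Proof.* Given a pump, insert into $U$ either $r$ nested slots around $g$ or $r$ adjacent empty slots. Give every slot the two alternatives of the pump. By absorption, the cube is critical. It has $r+O(1)$ elements, so Theorem 1 with $N=2$ gives the last claim. The existence of a pump can be checked on the finite sets above.

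Conversely, take a critical cube of large dimension $R\ge2$. Each of its parts appears in a valid fragment, so all its names are in $\Sigma$. Let $v$ be a violation of $t_\emptyset$. Every $X_i$ contains $v$, an ancestor of $v$ or a child of $v$. Otherwise, by Lemma 1, the word of $v$ would appear in the valid fragment $t_{\{i\}}$.

At most one $X_i$ contains $v$ itself. Among the other slots, those whose macros contain an ancestor of $v$ are nested. Those whose macros contain a child of $v$ expand to disjoint runs of its children. Keep $s\ge(R-1)/2$ slots of one kind and fix the rest to $X$. After absorbing fixed material into the alternatives, the fragments of the cube have the form
$$U[Z_1[\cdots Z_s[g]\cdots]]\qquad\text{or}\qquad U[z_1\cdots z_s].$$

Let $\alpha_i$ and $\beta_i$ be the values, in $V$ or $H$ respectively, of the original and the edited $i$-th factor. Choose $\omega\ge1$ such that all $\omega$-th powers in that semigroup are idempotent. Color each pair $i<j$ in $\{1,\dots,s+1\}$ by
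$$(\alpha_i\cdots\alpha_{j-1},\ \beta_i\cdots\beta_{j-1}).$$
For $R$ large enough, Ramsey's theorem gives $2\omega+2$ indices all of whose pairs have the same color $(e,d)$. Any three of them show that $ee=e$.

These indices delimit $2\omega+1$ consecutive blocks of slots. If no block is edited, their product is $e$ and the fragment is invalid. If exactly the even-numbered blocks are edited, their product is $f=(ede)^\omega$ and the fragment is valid. Since $f$ absorbs $e$, this is a pump. ∎

## 7. THE ROLE OF LOCALITY

The class of [6] combines single occurrence content models with one way of summarizing a path, namely by its last $k$ names. We now determine which other finite-state summaries could take its place.

A *context automaton* $M$ is a complete DFA over a non-empty alphabet, without accepting states, in which every state is reachable. A single occurrence XSD is *driven by* $M$ if there is a morphism $h$ from its names to non-empty strings such that, for non-empty occurring paths $p$, the content model $L_p$ depends only on the last name of $p$ and on $q_0\cdot h(p)$.

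For any family $\mathcal M$ of context automata, finite or infinite, let $\mathrm{XSD}(\mathcal M)$ be the class of XSDs driven by its members. The learner is given neither $M$ nor $h$.

A *sink component* of $M$ is a strongly connected component that no transition leaves.

**Definition 5.** *$M$ is $(k,d)$-tame if*

1. *every string of length at least $k$ leads from $q_0$ into a sink component, and*
2. *for each sink component $K$ there is a number $d_K\le d$ such that $|K\cdot w|=d_K$ for all strings $w$ of length at least $k$.*

So the first $k$ symbols select a component, and the last $k$ narrow the state down to at most $d$ candidates. Further symbols act injectively on these candidates. Remembering the last $k$ symbols is $(k,1)$-tame. Counting certain symbols modulo $d$ is $(1,d)$-tame.

Recall that $M$ is *counter-free* if no string permutes a set of states non-trivially.

**Theorem 5.** *$\mathrm{XSD}(\mathcal M)$ is efficiently learnable if and only if there are $k$ and $d$ such that all members of $\mathcal M$ are $(k,d)$-tame.*

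*If all members are counter-free, this holds if and only if there is a $k$ such that, in every member, the state reached on a string of length at least $2k$ depends only on its first $k$ and last $k$ symbols.*

Call a string cube *isolating* for $M$ if $q_0\cdot w_I\ne q_0\cdot w_\emptyset$ for all $I\neq\emptyset$. The proof relates tameness to these cubes in both directions. The counting step in the first lemma is familiar from hitting sets for regular branching programs [7].

**Lemma 3.** *The isolating cubes of a $(k,d)$-tame automaton have dimension less than $k+d(k+1)$.*

*Proof.* Otherwise, fixing suitable factors gives an isolating cube of the form $u\,z_1v_1\cdots z_dv_d$, where $z_j\in\{x_j,y_j\}$ and the fixed strings $u,v_1,\dots,v_d$ have length at least $k$. The string $u$ leads into a sink component $K$.

Let $q_j$ be the state after $ux_1v_1\cdots x_jv_j$. Let $W_j$ be the set of states after the strings $uz_1v_1\cdots z_jv_j$ that use at least one $y_i$. Then $q_j\notin W_j$, since otherwise continuing with the factors $x_i$ would contradict isolation. Also $W_j\cup\{q_j\}\subseteq K\cdot v_j$.

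By tameness, $y_{j+1}v_{j+1}$ acts injectively on $K\cdot v_j$. It maps $W_j\cup\{q_j\}$ into $W_{j+1}$. As $|W_1|=1$, we get $|W_d|\ge d$. Hence $|K\cdot v_d|>d$, a contradiction. ∎

**Lemma 4.** *If $M$ has no isolating cube of dimension above $r$, then $M$ is $(r+1,2^{r+1})$-tame. If $M$ is also counter-free, it is $(r+1,1)$-tame.*

*Proof.* Let $w=a_1\cdots a_\ell$ with $\ell>r$.

Some non-empty string $z$ sends every state into a sink component, as one sees by treating the states one after another. If $q_0\cdot w$ were outside the sink components, then $x_i=a_i$ and $y_i=z$ would give an isolating cube. This proves condition 1.

Now fix a sink component $K$. Choose a non-empty string $z$ that minimizes $|K\cdot z|$, and call the minimum $d_K$. Suppose $|K\cdot w|>d_K$. Then there is a string $u$ with $q_0\cdot u\in K$ and $q_0\cdot uw\notin K\cdot zw$. After the fixed prefix $u$, take
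$$x_i=a_i,\qquad y_i=z\,a_1\cdots a_i.$$
For $I\ne\emptyset$, the last edited factor shows that $w_I$ ends in $zw$. So $q_0\cdot uw_I\in K\cdot zw$, and the cube is isolating. This contradiction shows that $|K\cdot w|=d_K$.

It remains to bound $d_K$. Put $J=K\cdot z$. By minimality, every string ending in $z$ permutes $J$. These permutations form a group $\Gamma$, which is transitive on $J$ because $K$ is strongly connected. If $M$ is counter-free, $\Gamma$ is trivial and so $d_K=1$.

In general, take a fixed prefix leading to some $q\in J$. For $i\le r+1$, let $x_i$ induce the identity of $\Gamma$, and let the $y_i$ induce independent uniformly random elements of $\Gamma$. For each $I\ne\emptyset$, the string $w_I$ fixes $q$ with probability $1/d_K$. If $d_K\ge2^{r+1}$, the union bound gives a choice for which none of these strings fixes $q$. That is an isolating cube of dimension $r+1$. Hence $d_K<2^{r+1}$. ∎

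*Proof of Theorem 5.* Let $D$ be driven by a $(k,d)$-tame automaton via $h$. Take a critical cube and a violation $v$ of $t_\emptyset$, with path $p$. The child string of $v$ has an edge that no string of $L_p$ has. Fix to $X$ the at most three slots whose macros contain $v$ or the children forming this edge.

For every non-empty set $I$ of remaining slots, $v$ keeps its name and this edge in the valid fragment $t_I$. Its content model must therefore have changed. So its path $p_I$ in $t_I$ satisfies $q_0\cdot h(p_I)\ne q_0\cdot h(p)$. In particular, every remaining slot lies above $v$, and the strings $h(p_I)$ form an isolating cube. By Lemma 3, the rank of $D$ is at most $k+d(k+1)+2$, and Theorem 2 applies.

Conversely, let some $M\in\mathcal M$ have an isolating cube of dimension $s$. Let $B_N$ be the single occurrence DTD whose fragments are chains of nested elements $a_{1,j_1},\dots,a_{s,j_s}$, with $j\in\{1,\dots,N\}^s$, where the last element has an optional empty child $b$. This DTD is in $\mathrm{XSD}(\mathcal M)$.

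For a given $j$, map $a_{i,j_i}$ to $x_i$, the other names $a_{i,\cdot}$ to $y_i$, and $b$ to any non-empty string. Forbid the child $b$ when the state is $q_0\cdot w_\emptyset$. The resulting XSD is driven by $M$, and it omits only the chain $j$ with child $b$. So every tell-tale of $B_N$ has at least $N^s$ fragments. For fixed $s$, the size of $B_N$ is $O(N)$ and its thickness is bounded. Efficient learnability thus bounds $s$ uniformly over $\mathcal M$, and Lemma 4 gives tameness.

For counter-free automata, Lemma 4 gives $d=1$. Then the first $k$ symbols determine the sink component, and the last $k$ determine the state within it.

Finally, suppose the state on strings of length at least $2k$ depends only on the first and last $k$ symbols. For $|x|\ge2k$ and any $y$ we have $q_0\cdot xyx=q_0\cdot x$, so $q_0\cdot x$ lies in a sink component. All states of this component have the form $q_0\cdot xy$, and a string of length at least $k$ sends them to one state. So the automaton is $(2k,1)$-tame. ∎

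## 8. CONCLUSIONS

For robust classes of XSDs, efficient inference from positive characteristic corpora is equivalent to bounded rank. A proposed class no longer needs an algorithm of its own. One bounds its rank and applies *i*Rank, or, if the class is robust, exhibits arbitrarily large critical cubes to show that no efficient learner exists. The results also explain the choice made in [6]: among counter-free path summaries with freely chosen single occurrence content, locality is the only efficiently learnable option, apart from dependence on the outermost ancestors.

Our results have limits. The bound $r$ is an input to the algorithm. The completeness guarantee concerns corpora that include a characteristic corpus, and we make no claim that a random or real-world corpus does so. On smaller corpora the output stays within a target of rank at most $r$, but it may generalize little. We have not evaluated the algorithm experimentally. We leave open the complexity of computing the rank, and the extension to Relax NG, where the path of an element no longer determines its type.
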